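\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\SDP}{\texttt{GRET-SDP}}
\newcommand{\SPEC}{\texttt{GRET-SPEC}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Semidefinite registration can fold a grid in half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a grid of side $n$ in $\R^2$ or $\R^3$. Each $3\times3$ (or $3\times3\times3$) block of points is observed in its own coordinate system, and an adversary moves each observation by at most $\eps$. Chaudhury, Khoo and Singer proposed recovering such point clouds through a semidefinite relaxation of least-squares registration. Their stability bound deteriorates with the spectral gap of the patch system, and they asked for tighter bounds.

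We show that the deterioration is a property of the relaxation. For large $n$, we construct noise of size $O(1/n)$ for which every optimal solution of the semidefinite program is close to the grid folded in half, and so is the rounded output. On the same data, the relative error of the non-convex least-squares estimator tends to zero.

Below this noise level, the bound can be improved. The worst-case relative error of the spectral relaxation has order $\eps n$, while that of the semidefinite relaxation is $O(\eps+\eps^2n^2)$. Thus the semidefinite method is much more accurate in the worst case when $\eps\ll1/n$, but the two methods break down at the same order of noise.
\end{abstract}

\maketitle

\section{Introduction}

In sensor network localization, molecular conformation and multiview scanning, a point cloud is often known only through overlapping pieces called \emph{patches}, each expressed in an unknown frame. Registration is the problem of putting the pieces together. Its least-squares formulation is non-convex. Chaudhury, Khoo and Singer \cite{CKS} studied a spectral relaxation, \SPEC, and introduced a semidefinite relaxation, \SDP. Both operate on a positive semidefinite \emph{patch-stress matrix} $C$ formed from the data.

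Let $C_0$ be this matrix for clean data in $\R^d$, and let $\gap(C_0)$ be its $(d+1)$-th smallest eigenvalue. Suppose that the gap is positive, the patches have bounded size, and each measurement has error at most $\eps$. The analysis in \cite[Section 5]{CKS} then bounds the root-mean-square error of the orthogonal transforms found by \SDP{} by a multiple of
\begin{equation}\label{old}
\eps\,\gap(C_0)^{-1/2}.
\end{equation}
The authors regard their bounds as loose and list their improvement as an open direction. In their experiments, \SDP{} is clearly more accurate than \SPEC, and it often solves the least-squares problem exactly. One might therefore hope that it is about as stable as least squares whenever the patches overlap well. We show that this fails on the square grid.

\subsection{Registration on a Grid}
Throughout, $d\in\{2,3\}$. The true points are the elements of $\Lambda^+=\{0,\dots,n+1\}^d$. There are $M=n^d$ patches,
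\[
P_i=i+\{-1,0,1\}^d,\qquad i\in\Lambda=\{1,\dots,n\}^d .
\]
Adjacent patches share two thirds of their points. We use the bounded noise model of \cite{CKS}. The methods do not depend on the choice of local frames, so we may write the measurements as
\begin{equation}\label{noise}
x_{k,i}=k-i+\epsilon_{k,i},\qquad |\epsilon_{k,i}|\le\eps\le1\qquad(k\in P_i).
\end{equation}
For configurations $y,y':\Lambda^+\to\R^d$, put
\[
\dist(y,y')=\frac1n\min_{\Omega\in\mathbb O(d),\,t\in\R^d}
\Big[\frac1{|\Lambda^+|}\sum_k|y(k)-\Omega y'(k)-t|^2\Big]^{1/2}.
\]
The \emph{relative error} $\err(y)$ is the distance from $y$ to the true configuration $k\mapsto k$. We write $\cE_{\rm LS}$, $\cE_{\rm SPEC}$ and $\cE_{\rm SDP}$ for the worst-case relative errors of least squares, \SPEC{} and \SDP. The worst case is over all data \eqref{noise} and all ways of breaking ties.

\subsection{Contributions}
Our results concern this model, for large $n$.
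\begin{enumerate}
\item \textbf{Breakdown}: There is noise of size $O(1/n)$ for which \SDP{} approximately folds the grid along its middle (Theorem \ref{thm:fold}). The fold is already present in the optimal Gram matrix, before any rounding. The least-squares cost of the output is $\Omega(n)$ times the optimum.

\item \textbf{Sharpness}: The best constant $K_n$ in a bound $\cE_{\rm SDP}\le K_n\eps$ has order $n\asymp\gap(C_0)^{-1/2}$ (Corollary \ref{cor:sharp}). In contrast, $\cE_{\rm LS}\to0$ whenever $\eps=o(n^{-1/2})$ (Theorem \ref{thm:ls}).

\item \textbf{Stability Analysis}: We prove that $\cE_{\rm SPEC}\asymp\min(1,\eps n)$ and $\cE_{\rm SDP}\lesssim\eps+\eps^2n^2$ (Theorems \ref{thm:spec} and \ref{thm:sdp}). Apart from the unavoidable term $\eps$, the second bound is the square of \eqref{old}. We prove that it is attained for $\eps\lesssim n^{-2}$ and when $\eps$ is a large constant times $1/n$, but not in between.
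\end{enumerate}

\subsection{Broader Context and Related Work}
Much of the work following \cite{CKS} concerns tightness, that is, whether the semidefinite solution has rank $d$. Tightness for sufficiently small noise was proved for registration under the rank condition of \cite{CKS} in \cite{SC}, for pose synchronization in \cite{RCBL}, and in a general setting in \cite{CAPT}. Ling \cite{Ling} gave explicit conditions for adversarial noise when every patch contains every point. Non-tight instances appear in \cite{BLIOK}. However, loss of tightness does not imply that the rounded output is inaccurate. Kohli, Mishne and Cloninger \cite{KMC} analyzed the stability of Riemannian gradient descent started from the spectral solution. We know of no earlier lower bound showing that \SDP{} loses the global shape of a well-overlapping patch system at vanishing noise.

The closest lower bound is due to Javanmard and Montanari \cite{JM}. They treat a different semidefinite program, for localization from noisy distances, and the idea of bending the configuration into an extra dimension appears there. In their setting, the adversary can report the exact distances of the bent configuration. In ours, each reported patch is flat, so bending is penalized. The noise must make one large bend cheaper than every pattern of small wrinkles, in any number of extra dimensions.

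Our construction uses ideas from elasticity. We regard the relaxation as a plate with a prescribed metric \cite{ESK}. Gel sheets whose swelling varies from strip to strip are known to roll up \cite{KHHS}. Our lower estimate for the objective is a stress energy in the spirit of Connelly \cite{Con}, generated by a discrete Airy stress function. Its continuous analogue, a Dirichlet integral plus a weighted determinant, is of the type studied in \cite{BKV}. Our upper bounds for least squares and \SDP{} use the rigidity theorem of Friesecke, James and M\"uller \cite{FJM}.

\subsection{Notations}
We write $|\cdot|$ for Euclidean and Frobenius norms. For a function $u$ on a finite set, $\bar u$ is its mean, and $\|u\|_p$ is the $p$-th root of the \emph{mean} of $|u|^p$. In the lattice direction $e_l$, we use
\[
\nabla_lu(k)=u(k+e_l)-u(k),\qquad \delta_lu(k)=\tfrac12\big(u(k+e_l)-u(k-e_l)\big),
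\]
the centered second difference $\Delta_l$, and the averages $\mu_l=1+\Delta_l/3$ and $\nu_l=1+\Delta_l/2$. For functions of one variable we omit the subscript. The letter $c$ denotes an absolute constant that may change from line to line. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute unless stated otherwise.

\subsection{Organization}
Section \ref{sec:relax} recalls the algorithms and collects basic estimates. Section \ref{sec:stab} contains the stability analysis, and Section \ref{sec:fold} constructs the fold. Open questions are discussed in Section \ref{sec:disc}. Several technical proofs are postponed to Section \ref{sec:tech}.

\section{Spectral and Semidefinite Relaxations}\label{sec:relax}

\subsection{Optimization and rounding}
For $y:\Lambda^+\to\R^m$ and $O=[O_i]_{i\in\Lambda}\in\R^{m\times Md}$, define
\[
\phi(y,O)=\sum_{i\in\Lambda}\min_{t_i\in\R^m}\sum_{k\in P_i}|y(k)-O_ix_{k,i}-t_i|^2 .
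\]
The patch-stress matrix is determined by $\min_y\phi(y,O)=\Tr(CO^TO)$. Call $(y,O)$ \emph{admissible} if $O_i^TO_i=I_d$ for every $i$. Least squares minimizes $\phi$ over admissible pairs with $m=d$.

\SPEC{} finds $W\in\R^{d\times Md}$ minimizing $\Tr(CW^TW)$ subject to $WW^T=MI_d$. \SDP{} solves
\begin{equation}\label{sdp}
\min\ \Tr(CG)\quad\text{subject to}\quad G\succeq0,\quad G_{ii}=I_d\quad(i\in\Lambda).
\end{equation}
Writing $G=O^TO$, we see that \eqref{sdp} minimizes $\phi$ over admissible pairs with $m$ unrestricted. The algorithm then forms $W$ from the top $d$ eigenpairs of a solution $G^\star$. Equivalently, $W_i=\Pi O_i$, where $\Pi$ is an orthogonal projection of rank $d$ minimizing $\|(I-\Pi)O\|_2$, and its range is identified with $\R^d$.

Both algorithms replace each $W_i$ by a nearest orthogonal matrix $O_i^\star$, and return a minimizer $y^\star$ of $\phi(\cdot,O^\star)$. By the triangle inequality,
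\begin{equation}\label{polar}
|O_i^\star-\Omega|\le2|W_i-\Omega|\qquad(\Omega\in\mathbb O(d)).
\end{equation}

\subsection{Basic estimates}
Let $Dy(i)\in\R^{m\times d}$ be the linear part of the least-squares affine fit to $y$ on $P_i$. Let $B(y)(i)$ be the sum of squared residuals of this fit. It is comparable to the sum of squares of all second differences of $y$ inside $P_i$, since these two quadratic forms have the same kernel. If $x_{k,i}=F_i(k-i)$ for some matrices $F_i$, then
\begin{equation}\label{split}
\phi(y,O)=\sum_i\Big(B(y)(i)+2\cdot3^{d-1}|Dy(i)-O_iF_i|^2\Big).
\end{equation}

Let $\phi_0=\sum_i\phi_{0,i}$ be the cost for clean data, that is, for $F_i=I_d$. The triangle inequality gives
\begin{equation}\label{perturb}
\big|\phi(y,O)^{1/2}-\phi_0(y,O)^{1/2}\big|\lesssim\eps\sqrt M\,\|O\|_2 .
\end{equation}
If $k,k+e_l\in P_i$ and $j$ is adjacent to $i$, then
\begin{equation}\label{edge}
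|\nabla_ly(k)-O_ie_l|^2\lesssim\phi_{0,i},\qquad |O_i-O_j|^2\lesssim\phi_{0,i}+\phi_{0,j}.
\end{equation}
The second estimate follows from the first, because $P_i\cap P_j$ contains an edge in every direction. We also use the Poincar\'e--Sobolev inequality on the grid,
\begin{equation}\label{sob}
\|u-\bar u\|_2\le\|u-\bar u\|_4\lesssim n\|\nabla u\|_2 .
\end{equation}
Its constant does not depend on the dimension of the target. To see this, apply the Poincar\'e inequality to each coordinate and the scalar Sobolev inequality to $|u-\bar u|$.

Taking $m=1$ in \eqref{edge} and \eqref{sob} shows that the kernel of $C_0$ consists of the constant fields, and that $\gap(C_0)\gtrsim n^{-2}$. The test function $y(k)=(k_1-(n+1)/2)^2$, with $O=Dy$, gives the reverse inequality. Hence
\begin{equation}\label{gap}
\gap(C_0)\asymp n^{-2}.
\end{equation}

The next two lemmas are proved in Section \ref{pf:basic}.

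\begin{lemma}[Recovery of coordinates]\label{lem:coord}
Let $O^\star,R\in\mathbb O(d)^M$, and let $y^\star$ minimize $\phi(\cdot,O^\star)$. For every $y:\Lambda^+\to\R^d$ and $\Omega\in\mathbb O(d)$,
\[
\dist(y^\star,y)\lesssim\|O^\star-\Omega R\|_2+\eps+\big(\phi_0(y,R)/M\big)^{1/2}.
\]
\end{lemma}

In particular, all three methods have relative error $O(1)$.

\begin{lemma}[Geometric rigidity]\label{lem:rigid}
Let $y:\Lambda^+\to\R^d$ and $W\in\R^{d\times Md}$. Let $\rho_i$ be the distance from $W_i$ to $\mathbb{SO}(d)$. Then there is $\Omega\in\mathbb{SO}(d)$ such that
\[
\|W-\Omega\|_2+\err(y)\lesssim\|\rho\|_2+\big(\phi_0(y,W)/M\big)^{1/2}.
\]
\end{lemma}

\section{Stability Analysis}\label{sec:stab}

The following results hold for $0\le\eps\le1$ and all $n$ larger than an absolute constant.

\begin{theorem}[Stability of least squares]\label{thm:ls}
We have $\cE_{\rm LS}\lesssim\eps+(\eps^2n)^{d/(2d-2)}$.
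\end{theorem}

\begin{theorem}[Stability of \SPEC]\label{thm:spec}
We have $\cE_{\rm SPEC}\asymp\min(1,\eps n)$.
\end{theorem}

\begin{theorem}[Stability of \SDP]\label{thm:sdp}
We have $\eps\lesssim\cE_{\rm SDP}\lesssim\min(1,\eps+\eps^2n^2)$.
\end{theorem}

The true configuration is feasible for all three problems and has cost at most $3^d\eps^2M$. By \eqref{perturb}, the minimizer of each problem, before rounding, therefore satisfies
\begin{equation}\label{clean}
\phi_0\lesssim\eps^2M.
\end{equation}

\subsection{Bound for least squares}
Let $(y,O)$ be any admissible pair with $m=d$, and write $\phi_0(y,O)=\alpha^2M$. By \eqref{edge}, only $O(\alpha^2M)$ adjacent pairs have $\det O_i\ne\det O_j$. A subset of $\Lambda$ with $j\le M/2$ elements has $\gtrsim j^{(d-1)/d}$ boundary edges \cite{BL}. After a global reflection, the fraction of patches with $\det O_i=-1$ is thus $O((\alpha^2n)^{d/(d-1)})$. Lemma \ref{lem:rigid} gives
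\begin{equation}\label{lsgen}
\err(y)\lesssim\alpha+(\alpha^2n)^{d/(2d-2)}.
\end{equation}
Together with \eqref{clean}, this proves Theorem \ref{thm:ls}.

\subsection{Bound for \SPEC}
For the upper bound, we may assume that $\eps n\le1$. By \eqref{edge}, \eqref{sob} and \eqref{clean}, we have $\|W-\bar W\|_2\lesssim\eps n$. The mean of $W_iW_i^T$ is $I_d$, so $\bar W$ is within $O(\eps n)$ of an orthogonal matrix. Now apply \eqref{polar} and Lemma \ref{lem:coord}.

For the lower bound, let $\theta=\theta_0\min(1,\eps n)$, where $\theta_0$ is a small constant. Identify the first two coordinates of $k$ with a complex number $\zeta_k$. With $f(\zeta)=\zeta+\theta\zeta^2/n$, report these coordinates as
\[
\frac{f(\zeta_k)-f(\zeta_i)}{f'(\zeta_i)}=\zeta_k-\zeta_i+\frac{\theta(\zeta_k-\zeta_i)^2}{nf'(\zeta_i)} .
\]
Report the third coordinate, if present, exactly. The noise is at most $4\theta/n\le\eps$.

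The matrices that multiply the first two coordinates by $f'(\zeta_i)$ and fix the third have zero cost. By \eqref{perturb} and \eqref{gap}, the nullity of $C$ is at most $d$ when $\theta_0$ is small. So the $d$ rows of this block matrix span the kernel. They are orthogonal, and the first two have equal length. Up to a global orthogonal transform, $O_i^\star$ is therefore the rotation of the first two coordinates through the angle
\[
\arg f'(\zeta_i)=2\theta i_2/n+O(\theta^2).
\]

Fix a nonzero $\chi\ge0$ in $C_c^\infty((0,1)^d)$. Put $u(k)=n\chi(k/n)$ and $\mu=\mu_1\cdots\mu_d$. Varying $y^\star$ in the direction $ue_1$ gives
\[
3^d\sum_k y_1^\star(k)\,(u-\mu^2u)(k)=\sum_i\sum_{k\in P_i}e_1^TO_i^\star x_{k,i}\,\big(u(k)-\mu u(i)\big).
\]
The function $u-\mu^2u$ is $O(1/n)$ and is orthogonal to all affine functions. Hence the left side is $O(M\,\err(y^\star))$. Writing $D_lu$ for the components of $Du$, the right side is
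\[
2\cdot3^{d-1}\sum_i\Big(D_1u(i)-\frac{2\theta i_2}nD_2u(i)\Big)+O\big(M(\theta^2+\theta/n)\big).
\]
After summation by parts, the sum equals $2\theta\sum_i\chi(i/n)\asymp\theta M$. For small $\theta_0$ and large $n$, we obtain $\err(y^\star)\gtrsim\theta$. This proves Theorem \ref{thm:spec}.

\subsection{Bound for \SDP}
The data $x_{k,i}=(1+\eps/2)(k-i)$ are clean measurements of a dilated grid, which \SDP{} returns exactly. This gives the lower bound.

For the upper bound, assume that $\theta=\eps n\le1$, and let $(y,O)$ be an optimal admissible pair. By \eqref{edge}, \eqref{sob} and \eqref{clean}, we have $\|O-\bar O\|_4\lesssim\theta$. Since $\bar O$ has rank at most $d$, the choice of $\Pi$ gives
\[
|(I-\Pi)\bar O|\le\|(I-\Pi)O\|_2\le\|O-\bar O\|_2 .
\]
Hence $\|(I-\Pi)O\|_4\lesssim\theta$. Projection changes lengths only to second order:
\[
|W_i-O_i^\star|\le|I_d-W_i^TW_i|\le|(I-\Pi)O_i|^2 .
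\]
It follows that $\|W-O^\star\|_2\lesssim\theta^2$.

Also $\|W-\bar W\|_4\lesssim\theta$, so $\bar W$ is within $O(\theta)$ of an orthogonal matrix. We may take this matrix to be $I_d$. If $\det O_i^\star=-1$, then $|W_i-I_d|\ge1$ by \eqref{polar}. In the notation of Lemma \ref{lem:rigid}, we therefore have
\[
\rho_i\lesssim|W_i-O_i^\star|+|W_i-I_d|^2,\qquad\text{and so}\qquad\|\rho\|_2\lesssim\theta^2.
\]
Finally, $\phi_0(\Pi y,W)\le\phi_0(y,O)\lesssim\eps^2M$. Lemma \ref{lem:rigid} yields $\|O^\star-\Omega\|_2\lesssim\eps+\theta^2$, and Lemma \ref{lem:coord} completes the proof of Theorem \ref{thm:sdp}.

\section{Breakdown of the Semidefinite Relaxation}\label{sec:fold}

The folded grid and its transforms are
\[
y^\sharp(k)=(-|k_1-n/2|,k_2,\dots,k_d),\qquad R_i=\mathrm{diag}(\pm1,1,\dots,1),
\]
with the plus sign when $i_1\le n/2$. Let $G^\sharp=R^TR$. Note that $|G^\sharp|=\sqrt d\,M$. Our main result is the following.

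\begin{theorem}[Folding]\label{thm:fold}
For every $\xi>0$ there is $K$ with the following property. If $n\ge K$ and $K/n\le\eps\le1$, then there are measurements \eqref{noise} for which every solution $G^\star$ of \eqref{sdp} and every output $y^\star$ of \SDP{} satisfy
\[
|G^\star-G^\sharp|\le\xi M\qquad\text{and}\qquad\dist(y^\star,y^\sharp)\le\xi .
\]
\end{theorem}

\begin{corollary}[Sharpness]\label{cor:sharp}
There is an absolute constant $K$ such that, for large $n$ and $\eps=K/n$, there are measurements \eqref{noise} with the following properties.
\begin{enumerate}
\item[(a)] \SDP{} has relative error at least $0.3$.
\item[(b)] Least squares has relative error $O(n^{-1})$ if $d=2$, and $O(n^{-3/4})$ if $d=3$.
\item[(c)] The cost $\phi(y^\star,O^\star)$ is $\Omega(n)$ times the least-squares optimum.
\end{enumerate}
Moreover, $\sup_{0<\eps\le1}\cE_{\rm SDP}/\eps\asymp n\asymp\gap(C_0)^{-1/2}$.
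\end{corollary}

\begin{proof}
If $X$ is uniform on $[-\frac12,\frac12]$, then $X$ and $|X|$ are uncorrelated, with variances $\frac1{12}$ and $\frac1{48}$. Hence $\err(y^\sharp)\to\sqrt{5/48}>0.32$, and (a) follows by taking $\xi=0.01$. Part (b) is Theorem \ref{thm:ls}. By (a) and \eqref{lsgen}, we have $\phi_0(y^\star,O^\star)\gtrsim M/n$. The same holds for $\phi$ by \eqref{perturb}, whereas the optimum is $O(M/n^2)$. This proves (c). The last assertion follows from (a), Theorem \ref{thm:sdp} and \eqref{gap}.
\end{proof}

We first describe the idea of the proof. The noise stretches and shrinks the patches in thin horizontal ribbons. A sheet can absorb this distortion by curving in the horizontal direction, with the longer rows lying slightly farther from the center of curvature. This fixes the size of the curvature but not its direction, which could rotate through the extra dimensions and leave the sheet nearly straight. We tune a stress so that the leading cost of bending cancels. The next term penalizes the derivative of the curvature vector. It selects a planar curve, and we arrange for this curve to turn through the angle $\pi$.

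Until Section \ref{sec:finish}, we take $d=2$ and write $i=(p,q)$. The columns of $Dy$ are then $D_1y=\delta_1\mu_2y$ and $D_2y=\delta_2\mu_1y$. Fix a small $\eta>0$, and consider integers $n,L\to\infty$ with
\begin{equation}\label{regime}
L^2/n\to0,\qquad w=n/L .
\end{equation}
In the rest of this section and in Sections \ref{pf:ribbon}--\ref{pf:upper}, the symbols $O$, $o$ and $\lesssim$ may depend on $\eta$. The letter $c$ still denotes absolute constants.

\subsection{Construction of the noise}

\textbf{Profile}. Choose $g\in C_c^\infty(0,1)$ such that $b=g''$ satisfies
\begin{equation}\label{profile}
\int b^2=1,\qquad b^2\le1+\eta/2,\qquad J_g:=8\int g'^2\ge\frac8{50},
\end{equation}
and such that $\{|b|\ge3/4\}$ consists of three intervals of length at least $1/5$. To obtain $b$, start with the step function equal to $1,-1,1$ on $(0,\frac14),(\frac14,\frac34),(\frac34,1)$. Contract it slightly about $\frac12$, convolve with a narrow even bump, and normalize in $L^2$. The result has mean zero and is symmetric about $\frac12$, so it has a compactly supported second primitive. For the step function itself, $\int g'^2=1/48$.

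\textbf{Ribbons}. Divide the rows $1,\dots,n$ into $L$ intervals, called ribbons, of length $\lfloor w\rfloor$ or $\lceil w\rceil$. On a ribbon whose rows are numbered $q=1,\dots,\ell$, put
\[
Y^\flat_q=\alpha_\ell\,\ell^2g(q/\ell),\qquad\Psi=\Delta Y^\flat,\qquad Y=Y^\flat+\tfrac14\Psi,\qquad\Phi=\Delta Y .
\]
The factor $\alpha_\ell=1+o(1)$ is chosen so that
\begin{equation}\label{critical}
\sum_{q=1}^\ell\Phi_q^2=\ell .
\end{equation}
Then $\delta^2\Psi=\Delta\Phi$, and $\nabla^jY_q=\ell^{2-j}(g^{(j)}(q/\ell)+o(1))$ for each fixed $j$. These sequences vanish near the ends of each ribbon. We concatenate them and extend them by zero. We also set $\omega_q=8+\Phi_q+\Phi_{q+1}$, so that $\omega_q\ge5$.

\textbf{Stress}. Let $\beta:[0,1]\to[0,1]$ be smooth, equal to $1$ near both endpoints, zero on $[\eta,1-\eta]$, and monotone on each of the two remaining intervals. Put
\[
A_p=1-\beta(p/n)^4,\qquad\Theta(p,q)=A_p\Psi_q,\qquad
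\sigma=\frac12\begin{bmatrix}D_2^2\Theta&-D_1D_2\Theta\\-D_1D_2\Theta&D_1^2\Theta\end{bmatrix}.
\]
Then $|\sigma|\lesssim w^{-2}$. For $h:\Lambda^+\to\R^m$, define
\begin{equation}\label{S}
S(h)=2\sum_\Lambda\big[B(h)+\Tr(Dh\,\sigma\,Dh^T)\big]=\sum_\Lambda\big[2B(h)+\Theta\,\cK(h)\big].
\end{equation}
The second expression comes from summation by parts, with
\[
\cK(h)=D_2^2|D_1h|^2-2D_1D_2(D_1h\cdot D_2h)+D_1^2|D_2h|^2 .
\]
Since $D_1$ and $D_2$ commute and annihilate constants, $\cK(h)$ is unchanged when an affine function is added to $h$. Its value at $i$ depends only on a $7\times7$ block of points. Consequently,
\begin{equation}\label{Kbound}
|\cK(h)(i)|\le c\sum_{j\in i+\{-2,\dots,2\}^2}B(h)(j).
\end{equation}

\textbf{Measurements}. Fix a smooth even function $\kappa_0$ that is positive on $(-1,1)$, zero elsewhere, non-increasing on $[0,1]$, and has integral $\pi$. Let $\gamma:\R\to\R^2$ be a unit-speed curve with curvature $\kappa(X)=\eta^{-1}\kappa_0((X-\frac12)/\eta)$. Put
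\[
J_\gamma=\int|\gamma'''|^2=\int(\kappa'^2+\kappa^4),\qquad\gamma_n(p)=n\gamma(p/n).
\]
Our comparison surface is
\[
y^0(p,q)=\big(\gamma_n(p)+Y_q\,\Delta\gamma_n(p),\ q\big)\in\R^3 .
\]
With the derivatives of $\gamma$ evaluated at $p/n$, Taylor expansion gives
\[
D_1y^0=\big(\gamma'+n^{-2}Y_q\gamma'''+O(n^{-2}),\,0\big),\qquad
D_2y^0=\big(\delta Y_q\,(n^{-1}\gamma''+O(n^{-3})),\,1\big).
\]
Since $\gamma'\cdot\gamma''=0$ and $\gamma'\cdot\gamma'''=-\kappa^2$, it follows that
\begin{equation}\label{metric}
(Dy^0)^TDy^0=I_2+O(L^{-2}),\qquad|D_1y^0|^2=1-2n^{-2}Y_q\kappa^2+O(L^{-4}).
\end{equation}
Let $Q_i=I_2-\sigma_i/6$, and take the polar decomposition $Dy^0(i)Q_i=O_i^0F_i$. Here $O_i^0$ has orthonormal columns and $F_i$ is positive definite. The measurements are
\begin{equation}\label{data}
x_{k,i}=F_i(k-i).
\end{equation}
By \eqref{regime} and \eqref{metric}, we have $F_i=I_2+O(L^{-2})$. Thus the noise has size $O(L^{-2})$.

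\subsection{Bounds for the stress energy}

\begin{proposition}[Comparison]\label{prop:compare}
Let $(y,O)$ be admissible, in any dimension, with $\phi(y,O)\le\phi(y^0,O^0)$. Then
\[
S(y)\le S(y^0)\qquad\text{and}\qquad\sum_\Lambda\big(B(y)+|Dy-OF|^2\big)\lesssim1 .
\]
\end{proposition}

\begin{proof}
On each patch, expanding the squares and using $O_i^TO_i=I_2$ gives
\[
6|Dy-OF|^2=\Tr(Dy\,\sigma\,Dy^T)+6\big|(Dy\,Q-OF)Q^{-1/2}\big|^2+6|F|^2-6|FQ^{-1/2}|^2 .
\]
The last two terms do not depend on $(y,O)$, and the term before them vanishes at $(y^0,O^0)$. By \eqref{split}, this proves the first claim. For the second, note that $B(y^0)\lesssim n^{-2}$ and $|Dy^0-O^0F|\lesssim w^{-2}=o(1/n)$. Hence $\phi(y^0,O^0)\lesssim1$.
\end{proof}

Let $\mathcal I=\{p:\eta\le p/n\le1-\eta\}$. Given $h$, set
\begin{equation}\label{rtau}
z=\nu_1\mu_2h,\qquad r=\Delta_2z-\Phi\,\delta_1^2z,\qquad\tau=\delta_1\nabla_2z,
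\end{equation}
and
\[
E(h)=\sum_{p\in\mathcal I}\ {\sum_q}'\big(|r|^2+\omega_q|\tau|^2\big).
\]
The prime means that the first and last rows of each ribbon are omitted. The next two propositions are proved in Sections \ref{pf:ribbon}--\ref{pf:upper}.

\begin{proposition}[Lower bound]\label{prop:lower}
For every $m$ and every $h:\Lambda^+\to\R^m$,
\[
S(h)\ge(1-c\eta)E(h)-O(L^{-4})\sum_\Lambda B(h).
\]
\end{proposition}

\begin{proposition}[Upper bound]\label{prop:upper}
We have $S(y^0)\le(1+c\eta+o(1))J_gJ_\gamma L^{-2}$.
\end{proposition}

\subsection{Shape of the solution}
Among curves on a sphere with prescribed speed, those following a great circle have the least acceleration. We need a stable version of this fact that does not depend on the dimension. It is proved in Section \ref{pf:curve}.

\begin{lemma}[Half turn]\label{lem:curve}
Let $\mathcal J\supset[-1,1]$ be a compact interval, and let $\alpha>0$ be small. Consider a sequence of pairs $T,a\in H^1(\mathcal J;\R^m)$, where $m$ may vary. Suppose that $|T|\to1$ and $T'-a\to0$ in $L^2$, that $T\cdot a'\to-\kappa_0^2$ in $L^1$, and that
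\[
\limsup\int|a'|^2\le\int(\kappa_0'^2+\kappa_0^4)+\alpha .
\]
Then, with $e=T(-1)$,
\[
\sup_{X\le-1}|T(X)-e|+\sup_{X\ge1}|T(X)+e|\le c\alpha^{1/4}+o(1).
\]
\end{lemma}

\begin{proposition}[Forced fold]\label{prop:shape}
For $(y,O)$ as in Proposition \ref{prop:compare}, there is a matrix $\Omega$ with orthonormal columns such that
$\|O-\Omega R\|_2\le c\eta^{1/4}+o(1)$.
\end{proposition}

\begin{proof}
Propositions \ref{prop:compare}--\ref{prop:upper} give
\begin{equation}\label{budget}
E(y)\le(1+c\eta+o(1))J_gJ_\gamma L^{-2}.
\end{equation}
Use \eqref{rtau} with $h=y$, and put $U=\delta_1z$ and $V=\nabla_2z$. Then
\[
\tau=\nabla_2U=\delta_1V,\qquad r(p,q)=V(p,q)-V(p,q-1)-\Phi_q\,\delta_1U(p,q).
\]
Sums and means of these quantities are over $p\in\mathcal I$ and all rows where they are defined.

The second differences of $y$ have sum of squares $O(1)$, by Proposition \ref{prop:compare}. Both $U-D_1y$ and $V-D_2y$ are local combinations of second differences. Therefore
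\begin{equation}\label{UV}
\big\|[U\ V]-OF\big\|_2\lesssim1/n,\qquad\big\|[U\ V]-O\big\|_2=o(1).
\end{equation}
Apply Cauchy--Schwarz, using \eqref{budget} on the rows included in $E$ and the bound on second differences on the other $2L$ rows. This gives
\begin{equation}\label{L1}
\frac1n\sum_{p,q}(|r|+|\tau|)\lesssim L^{-1}+\sqrt{L/n}=o(1).
\end{equation}

\emph{Step 1: reduction to a curve.} Put $H_q=8Y_q+\nabla Y_q\nabla Y_{q-1}$. Then $\nabla H=\omega\nabla Y$ and $\nabla^jH=O(w^{2-j})$ for $j\le2$, and $H$ vanishes near the ends of each ribbon. Since $\int g''g'^2=0$,
\[
Z:=\sum_q\omega_q(\nabla Y_q)^2=-\sum_qH_q\Phi_q=(J_g+o(1))\,nw^2 .
\]
Define
\[
T(p)=-\frac1Z\sum_qH_q\Phi_q\,U(p,q),\qquad a(p)=\frac nZ\sum_q\nabla H_q\,V(p,q).
\]
The weights defining $T$ are $O(1/n)$ and sum to one. By \eqref{L1}, $\|U-T\|_1=o(1)$. By \eqref{UV}, $U-T$ is the sum of a uniformly bounded function and one that tends to zero in mean square. Hence
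\begin{equation}\label{UT}
\|U-T\|_2=o(1),\qquad\big\||T|-1\big\|_2=o(1).
\end{equation}
Summation by parts gives $n\delta T-a=(n/Z)\sum_qH_qr$. We also have $n\delta a=(n^2/Z)\sum_q\omega_q\nabla Y_q\,\tau$. By Cauchy--Schwarz and \eqref{budget},
\begin{equation}\label{Ta}
\frac1n\sum_p|n\delta T-a|^2\lesssim E(y)=o(1),\qquad
\frac1n\sum_p|n\delta a|^2\le\frac{n^3E(y)}Z\le(1+c\eta+o(1))J_\gamma .
\end{equation}

\emph{Step 2: the data determine the curvature.} We claim that
\begin{equation}\label{curv}
\big\|T\cdot n\delta a+\kappa(p/n)^2\big\|_1=o(1).
\end{equation}
In the expression $T\cdot n\delta a=(n^2/Z)\sum_q\nabla H_q\,T\cdot\tau$, replace $T(p)$ by $\frac12(U(p,q)+U(p,q+1))$. The mean absolute error is $O(L\|U-T\|_2E(y)^{1/2})=o(1)$. The new expression is
\[
\frac{n^2}{2Z}\sum_q\nabla H_q\,\nabla_2|U|^2=-\frac{n^2}{2Z}\sum_q\Delta H_q\,|U|^2 .
\]
The weights on the right are $O(L^2/n)$.

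We have $|OFe_1|=|Dy^0Qe_1|$. Thus \eqref{metric} and \eqref{UV} show that $|U|^2$ equals $1-2n^{-2}Y_q\kappa^2$, up to an error whose mean absolute value is $O(n^{-1}+L^{-4})=o(L^{-2})$. This error contributes $o(1)$. The main term contributes
\[
\frac{\kappa^2}Z\sum_qY_q\Delta H_q=\frac{\kappa^2}Z\sum_qH_q\Phi_q=-\kappa^2,
\]
which proves \eqref{curv}.

\emph{Step 3: the first column reverses.} Interpolate linearly the values $\frac12(T(p)+T(p+1))$ at the points $(p+\frac12)/n$, and do the same for $a$. On the cell centered at $p/n$, the derivatives of the interpolants are $n\delta T(p)$ and $n\delta a(p)$. The bound on second differences gives $\|\nabla T\|_2\lesssim1/n$ and $\|\nabla a\|_2\lesssim1/w$. So the interpolants differ from $T(p)$ and $a(p)$ by $o(1)$ in $L^2$.

Restrict them to $[2\eta,1-2\eta]$, change variables to $(X-\frac12)/\eta$, and multiply $a$ by $\eta$. By \eqref{UT}--\eqref{curv}, Lemma \ref{lem:curve} applies with $\alpha=c\eta$. Together with \eqref{UV} and \eqref{UT}, it shows that $O_ie_1$ is close to a fixed vector $e$ for $2\eta\le p/n\le\frac12-\eta$, and close to $-e$ for $\frac12+\eta\le p/n\le1-2\eta$. The root-mean-square error is at most $c\eta^{1/4}+o(1)$.

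\emph{Step 4: the second column is constant.} Let $\chi_p$ be probability weights obtained by sampling, at $p/n$, a fixed smooth bump supported in $(\frac14,\frac34)$. Then $\chi=O(1/n)$ and $\delta\chi=O(n^{-2})$. Put $v(q)=\sum_p\chi_pV(p,q)$. The oscillation of $V$ on a row is at most $2\sum_p|\tau|+\min_p|\nabla_1V|$, where the last term connects the two parity classes. Hence $\|V-v\|_1=o(1)$. Moreover,
\[
v(q)-v(q-1)=\sum_p\chi_p\,r-\Phi_q\sum_p\delta\chi_p\,(U-T)-\Phi_q\sum_p\delta\chi_p\,T .
\]
By \eqref{L1} and \eqref{UT}, the norms of the first two terms sum to $o(1)$ over $q$. The third term is $\Phi_q$ times a fixed vector of size $O(1/n)$, and the partial sums of $\Phi$ are $O(w)$. Thus $v(q)=v(1)+o(1)$ uniformly. Since $Oe_2$ is bounded, \eqref{UV} gives $\|Oe_2-v(1)\|_2=o(1)$ over $p\in\mathcal I$.

The columns excluded in Steps 3 and 4 form a fraction at most $6\eta+o(1)$ of the grid. Hence $\Omega_0=[e\ \ v(1)]$ satisfies $\|O-\Omega_0R\|_2\le c\eta^{1/4}+o(1)$ on $\Lambda$. Take $\Omega=O_jR_j$, where $j$ minimizes $|O_j-\Omega_0R_j|$. This matrix has orthonormal columns, and the error at most doubles.
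\end{proof}

\subsection{Proof of Theorem \ref{thm:fold}}\label{sec:finish}
We first extend the conclusion of Proposition \ref{prop:shape} to optimal pairs in dimension $d=3$. On the patch $(p,q,l)$, use \eqref{data} with the matrix $F_{(p,q)}\oplus1$. Split each residual into its mean in the third direction and the remainder. The cost becomes
\[
3\sum_{l=1}^n\phi^{(2)}\big(\mu_3y(\cdot,\cdot,l),\,O'(\cdot,\cdot,l)\big)+\mathcal R .
\]
Here $\phi^{(2)}$ is the planar cost and $O'_i$ consists of the first two columns of $O_i$. The remainder $\mathcal R$ is non-negative, and it vanishes exactly when $\nabla_3y=O_ie_3$ inside every $P_i$.

The product of a planar optimum with an orthogonal line makes every slice optimal and has $\mathcal R=0$. So every three-dimensional optimum has both properties. In particular, $O_ie_3$ is constant and the slices are translates of one another. By Proposition \ref{prop:compare}, the fields $O'$ on different slices agree up to $o(1)$ in mean square, uniformly in $l$. Apply Proposition \ref{prop:shape} to one slice, and choose $\Omega$ as at the end of its proof. In either dimension, every optimal pair therefore satisfies
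\[
\alpha:=\|O-\Omega R\|_2\le c\eta^{1/4}+o(1)
\]
for some $\Omega$ with orthonormal columns.

It follows that $|G^\star-G^\sharp|\le2\sqrt d\,\alpha M$. The choice of $\Pi$ gives $\|(I-\Pi)O\|_2\le\alpha$, and so $|(I-\Pi)\Omega|\le2\alpha$. Thus $\Pi\Omega$ is within $2\alpha$ of some $\Omega'\in\mathbb O(d)$, and $\|W-\Omega'R\|_2\le3\alpha$. By \eqref{polar}, $\|O^\star-\Omega'R\|_2\le6\alpha$. The noise in \eqref{data} is $o(1)$, and $\phi_0(y^\sharp,R)=O(M/n)$. Lemma \ref{lem:coord} now gives
\[
\dist(y^\star,y^\sharp)\le c\eta^{1/4}+o(1).
\]

Given $\xi$, fix $\eta$ so small that both conclusions of the theorem hold eventually along every sequence satisfying \eqref{regime}. If the theorem were false, it would fail for each $K=1,2,\dots$ at some $n\ge K$ and $\eps\ge K/n$. Take $L=\lceil(n/\sqrt K)^{1/2}\rceil$. Then \eqref{regime} holds as $K\to\infty$. The noise is $O(\sqrt K/n)$, which is at most $\eps$ for large $K$. This is a contradiction. \qed

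\section{Discussion}\label{sec:disc}

We close with some questions that our results leave open.
\begin{enumerate}
\item \textbf{Intermediate Noise}. We have not proved that the term $\eps^2n^2$ in Theorem \ref{thm:sdp} is attained when $n^{-2}\ll\eps\ll n^{-1}$. Rounding exactly undoes a small cylindrical bend, so a matching example would probably require a surface such as a cone.

\item \textbf{Random Noise}. Our noise is highly structured. The lower bounds say nothing about independent errors, for which \SDP{} may remain accurate well beyond $\eps\asymp1/n$.

\item \textbf{Other Patch Systems}. The construction uses translation invariance along the ribbons. Does breakdown at $\eps\asymp\gap(C_0)^{1/2}$ also occur for irregular systems of small, well-overlapping patches?

\item \textbf{Moderate Sizes}. Theorem \ref{thm:fold} is asymptotic and concerns exact solutions of \eqref{sdp}. We have not estimated $K$, nor determined numerically the size at which the fold first appears.
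\end{enumerate}

\section{Technical Proofs}\label{sec:tech}

\subsection{Proofs of Lemmas \ref{lem:coord} and \ref{lem:rigid}}\label{pf:basic}
For Lemma \ref{lem:coord}, we may assume that $\Omega=I_d$. Let $\alpha$ denote the right side of the claimed bound. By \eqref{split}, $\phi_0(y,O^\star)\lesssim\alpha^2M$. The optimality of $y^\star$ and two applications of \eqref{perturb} give $\phi_0(y^\star,O^\star)\lesssim\alpha^2M$. Hence $\|\nabla(y^\star-y)\|_2\lesssim\alpha$ by \eqref{edge}, and \eqref{sob} completes the proof.

For Lemma \ref{lem:rigid}, we use \cite[Theorem 3.1]{FJM}. It states that for a bounded Lipschitz domain $\mathcal D\subset\R^d$, $d\ge2$, and $u\in H^1(\mathcal D;\R^d)$, there is $\Omega\in\mathbb{SO}(d)$ with
\[
\int_{\mathcal D}|\nabla u-\Omega|^2\le c(\mathcal D)\int_{\mathcal D}\min_{\Omega'\in\mathbb{SO}(d)}|\nabla u-\Omega'|^2 .
\]
Here $\nabla u$ is the usual gradient, and $c(\mathcal D)$ is invariant under dilation. Apply this to the multilinear interpolant $u$ of $y$ on $[0,n+1]^d$. By \eqref{edge}, we have $|\nabla u-W_i|^2\lesssim\phi_{0,i}(y,W)$ on the cube $i+[-1,1]^d$. These cubes cover the domain with bounded overlap, which gives the bound on $\|W-\Omega\|_2$. The bound on $\err(y)$ then follows from \eqref{edge} and \eqref{sob}.

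\subsection{An inequality on one ribbon}\label{pf:ribbon}
Consider a function $h$ on $\mathbb Z\times\{0,\dots,\ell+1\}$ that agrees with one affine function for large positive $p$, and with another for large negative $p$. Define
\[
\cT(h)=\sum_{p\in\mathbb Z}\sum_{q=1}^\ell\big[2B(h)+\Psi_q\,\cK(h)\big].
\]
We prove that, in the notation \eqref{rtau},
\begin{equation}\label{ribbon}
\cT(h)\ge(1-c\eta)\sum_{p\in\mathbb Z}\sum_{q=2}^{\ell-1}\big(|r|^2+\omega_q|\tau|^2\big).
\end{equation}

\emph{Reduction to one frequency.} We may assume that $h$ is scalar. Both sides are local quadratic forms in the second differences of $h$, invariant under translation in $p$. These second differences have finite support. At a frequency $\vartheta\ne0$, put
\[
\lambda=4\sin^2(\vartheta/2),\qquad s=\sin\vartheta,\qquad\text{so that}\quad s^2=\lambda-\lambda^2/4 .
\]
The Fourier transforms of the second differences at $\vartheta$ are the amplitudes of the second differences of the wave $e^{\mathrm i\vartheta p}u_q$, where $u=-\lambda^{-1}\widehat{\Delta_1h}(\vartheta)$. By Parseval's identity, it suffices to compare the two Hermitian forms, per column, on such waves.

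In this subsection and in Section \ref{pf:upper}, $\|\cdot\|$ denotes the unnormalized Euclidean norm over the rows where a sequence is defined. Put $f=\mu u$, on rows $1,\dots,\ell$. We expand $B$ in the tensor products of the orthonormal vectors
\[
(1,1,1)/\sqrt3,\qquad(-1,0,1)/\sqrt2,\qquad(1,-2,1)/\sqrt6 .
\]
On a wave, $\cK$ equals $s^2\delta^2|f|^2$. Since $\delta^2\Psi=\Delta\Phi$, the form associated with $\cT$ is
\begin{equation}\label{symbol}
\cT_\vartheta(u)=\|\Delta u\|^2+\big(8s^2+\tfrac23\lambda^2\big)\|\delta u\|^2+\lambda^2\|f\|^2+s^2\sum_q\Delta\Phi_q\,|f_q|^2 .
\end{equation}

\emph{Completing the square.} We have $\Delta f=\mu\Delta u$. The formula for the variance of three numbers therefore gives
\[
\|\Delta u\|^2\ge\|\Delta f\|^2+\tfrac19\|\nabla\Delta u\|^2 .
\]
Also $\nabla f_q=\frac12(\delta u_q+\delta u_{q+1})+\frac1{12}\nabla\Delta u_q$. By Cauchy--Schwarz,
\[
8s^2\|\delta u\|^2+\tfrac19\|\nabla\Delta u\|^2\ge\frac{8s^2}{1+s^2/2}\|\nabla f\|^2\ge(8-4s^2)s^2\|\nabla f\|^2 .
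\]
Sum by parts in the last term of \eqref{symbol}, using
\[
\Delta|f|^2_q=2\,\mathrm{Re}(f_q^*\Delta f_q)+|\nabla f_q|^2+|\nabla f_{q-1}|^2 .
\]
Since $\lambda\ge s^2$, we obtain, with $\rho=\Delta f+s^2\Phi f$,
\begin{equation}\label{square}
\cT_\vartheta(u)\ge\|\rho\|^2+s^2\sum_q(\omega_q-4s^2)|\nabla f_q|^2+s^4\sum_q(1-\Phi_q^2)|f_q|^2 .
\end{equation}

\emph{The indefinite term.} We claim that
\begin{equation}\label{mass}
s^4\sum_q(1-\Phi_q^2)|f_q|^2\ge-c\eta\big(\|\rho\|^2+s^2\|\nabla f\|^2\big).
\end{equation}
For large $\ell$ we have $\Phi^2\le1+\eta$. There are three intervals of rows, each of length at least $\ell/8$, on which $\Phi$ has constant sign and $|\Phi|\ge\frac12$. Outside them, $|\Phi|\le1$.

Let $J$ be a subinterval of one of these intervals, with $j\ge3$ rows. Let $\chi_q$ be the distance from $q\in J$ to the nearer endpoint of $J$, and put $f_J=\sum\chi\Phi f/\sum\chi\Phi$. Testing the definition of $\rho$ against $\chi$ and summing by parts gives
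\[
s^2j^2|f_J|\le c\big(j^{3/2}\|\rho\|_J+j^{1/2}\|\nabla f\|_J\big),
\]
where $\|\cdot\|_J$ is the norm restricted to $J$. Since $f_J$ is a convex combination of values of $f$ on $J$, we have $|f-f_J|\le j^{1/2}\|\nabla f\|_J$ there. Thus
\begin{equation}\label{local}
s^2\|f\|_J\le c\big(\|\rho\|_J+(j^{-1}+s^2j)\|\nabla f\|_J\big).
\end{equation}

Suppose first that $|s|\ell\ge32$. Partition the three intervals into pieces with lengths between $j_0=\lceil3/|s|\rceil$ and $2j_0$. On each piece, $j^{-1}+s^2j\le c|s|$. Squaring and summing \eqref{local} proves \eqref{mass}, because $1-\Phi^2$ is at least $-\eta$ on the three intervals and is non-negative elsewhere.

Now suppose that $|s|\ell<32$. Take $J$ to be one of the three intervals. Since $\|f\|\le c(\|f\|_J+\ell\|\nabla f\|)$, estimate \eqref{local} gives
\[
s^2\|f\|\le c\big(\|\rho\|+\ell^{-1}\|\nabla f\|\big).
\]
By \eqref{critical}, the sequence $1-\Phi^2$ has sum zero. Its negative part has total size at most $\eta\ell$, so its partial sums are at most $\eta\ell$ in absolute value. Summation by parts yields
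\[
s^4\Big|\sum_q(1-\Phi_q^2)|f_q|^2\Big|\le2\eta\ell s^4\|f\|\,\|\nabla f\|
\le c\eta\big(|s|\,\|\rho\|\,\|\nabla f\|+s^2\|\nabla f\|^2\big).
\]
This proves \eqref{mass} in the remaining case.

Finally, $\omega_q\ge5$ implies both $\omega_q-4s^2\ge1$ and $\omega_q-4s^2\ge\omega_q\cos^2\vartheta$. Combining \eqref{square} and \eqref{mass}, we get
\[
\cT_\vartheta(u)\ge(1-c\eta)\cos^2\vartheta\,\Big(\|\rho\|^2+s^2\sum_q\omega_q|\nabla f_q|^2\Big).
\]
The symbol of $\nu_1$ is $\cos\vartheta$. So the amplitudes of $r$ and $\tau$ are $\rho\cos\vartheta$ and $\mathrm is\cos\vartheta\,\nabla f$, and \eqref{ribbon} follows.

\subsection{Proof of Proposition \ref{prop:lower}}
It suffices to work on one ribbon. For $0<t<1$, the set $\mathcal I_t=\{p:A_p>t\}$ is an interval containing $\mathcal I$. Its distance from the sides of the grid is $\gtrsim n$. By \eqref{S}, the contribution of the ribbon to $S(h)$ is
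\begin{equation}\label{cake}
2\sum_{p,q}(1-A_p)B(h)+\int_0^1\sum_{p\in\mathcal I_t}\sum_q\big[2B(h)+\Psi_q\cK(h)\big]\,dt .
\end{equation}

Let $p_+$ be the right endpoint of $\mathcal I_t$, and consider the patches of the ribbon with $p_+\le p\le p_++4w$. This block has both sides comparable to $w$. Two applications of the Poincar\'e inequality give an affine function $h_+$ such that, on the block,
\[
\sum\big(w^{-4}|h-h_+|^2+w^{-2}|\nabla(h-h_+)|^2\big)\lesssim\sum B(h).
\]
Choose a cutoff $\chi(p)$ equal to $1$ for $p\le p_++w$ and to $0$ for $p\ge p_++2w$, with $|\nabla^j\chi|\lesssim w^{-j}$ for $j\le2$. Replace $h$ by $h_++\chi(h-h_+)$, and make the corresponding change at the left endpoint. This defines a function $h_t$ on the infinite ribbon, to which \eqref{ribbon} applies.

Let $\mathcal N_t$ be the set of columns within $4w$ of an endpoint of $\mathcal I_t$. By the product rule and \eqref{Kbound}, the columns outside $\mathcal I_t$ contribute $O(\sum_{p\in\mathcal N_t}\sum_qB(h))$ to $\cT(h_t)$. Since $h_t=h$ within distance $w$ of $\mathcal I_t$, the integrand in \eqref{cake} is at least
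\[
(1-c\eta)\sum_{p\in\mathcal I}{\sum_q}'\big(|r|^2+\omega_q|\tau|^2\big)-O\Big(\sum_{p\in\mathcal N_t}\sum_qB(h)\Big).
\]

For fixed $p$, the measure of $\{t:p\in\mathcal N_t\}$ is at most the oscillation of $A$ on $[p-5w,p+5w]$. So the integrated error has a coefficient of size
\[
O\big(L^{-1}(\beta(p/n)+L^{-1})^3\big)\le\beta(p/n)^4+O(L^{-4})=1-A_p+O(L^{-4}),
\]
by Young's inequality. The first term of \eqref{cake} absorbs $1-A_p$. Summing over the ribbons completes the proof.

\subsection{Proof of Proposition \ref{prop:upper}}\label{pf:upper}
The surface $y^0$ is affine on each side of the bend, and $A=1$ on a neighborhood of the bend. Hence $S(y^0)$ is the sum of $\cT(y^0)$ over the ribbons. The last coordinate of $y^0$ is affine and contributes nothing. In the other coordinates, the wave of frequency $\vartheta$ has profile $1-\lambda Y_q$.

Substitute $u=1-\lambda Y$ into \eqref{symbol}. By \eqref{critical}, $\sum\Phi\,\mu\Phi=\ell-\frac13\|\nabla\Phi\|^2$. The terms of order $\ell\lambda^2$ therefore cancel, and we get
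\[
\cT_\vartheta(1-\lambda Y)=\tfrac23\|\nabla\Phi\|^2\lambda^2
+\Big(8\|\delta Y\|^2-2\sum Y+\sum\Delta\Phi\,(\mu Y)^2+O(\ell)\Big)\lambda^3+O(\ell^5)\lambda^4 .
\]
The first coefficient is $O(1/\ell)$. The second is $(J+o(1))\ell^3$, where
\[
J=8\int g'^2-2\int g+\int g''''g^2=J_g+2\int g\,(b^2-1).
\]
By \eqref{profile}, $|g|\le1$ and $\int|b^2-1|\le\eta$. Thus $J\le(1+c\eta)J_g$.

By Parseval's identity, for $j=2,3,4$ the power $\lambda^j$ contributes the factor
\[
\sum_p|\nabla^j\gamma_n(p)|^2=n^{3-2j}\Big(\int|\gamma^{(j)}|^2+o(1)\Big).
\]
Summing over the $L$ ribbons gives
\[
S(y^0)\le O(L^2/n^2)+(1+c\eta+o(1))J_gJ_\gamma L^{-2}+O(L^{-4}).
\]
Both error terms are $o(L^{-2})$ by \eqref{regime}.

\subsection{Proof of Lemma \ref{lem:curve}}\label{pf:curve}
Since $a'$ is bounded in $L^2$, the function $a$ stays within a bounded distance of its mean. That mean is bounded, because $T$ and $T'-a$ are bounded in $L^2$. So $T$ and $a$ are bounded in $H^1$. The scalar functions $|T|^2$, $T\cdot a$, $|a|^2$ and $|a|$ are then bounded in $H^1$ as well. For such functions, convergence in distributions implies uniform convergence.

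In particular, $|T|\to1$ uniformly. The identities
\[
2T\cdot a=(|T|^2)'+o(1),\qquad|a|^2=(T\cdot a)'-T\cdot a'+o(1)
\]
hold with errors in $L^1$. They show in turn that $T\cdot a\to0$ and $|a|\to\kappa_0$ uniformly. By weak lower semicontinuity, $\liminf\int(|a|')^2\ge\int\kappa_0'^2$.

Put $t=\alpha^{1/4}$, and let $J$ be the interval $\{\kappa_0\ge t\}$. On $J$, set $u=a/|a|$. We have $|a'|^2=(|a|')^2+|a|^2|u'|^2$ on $J$, and $|a'|^2\ge(|a|')^2$ almost everywhere. Hence
\[
\limsup\int_J\kappa_0^2|u'|^2\le\int\kappa_0^4+\alpha .
\]
Also $T\cdot a'=|a|'\,T\cdot u+|a|\,T\cdot u'$, and $T\cdot u\to0$ uniformly on $J$. So $T\cdot u'\to-\kappa_0$ in $L^1(J)$. Expanding the square gives
\[
\limsup\int_J\kappa_0^2\,|u'+\kappa_0T|^2\le\alpha+\int_{[-1,1]\setminus J}\kappa_0^4\le3t^4 .
\]
It follows that $\int_J|u'+\kappa_0T|\le ct+o(1)$. In addition, $\int_J|T'-\kappa_0u|=o(1)$.

Let $\psi(X)=\int_{-1}^X\kappa_0$. By the last two estimates, the complex vector $e^{\mathrm i\psi}(T+\mathrm iu)$ varies by at most $ct+o(1)$ on $J$. At the endpoints of $J$, the angle $\psi$ is within $t$ of $0$ and of $\pi$, respectively. The sum of the two endpoint values of $T$ therefore has norm at most $ct+o(1)$. On each side of $J$, the variation of $T$ is at most the integral of $\kappa_0$ there plus $o(1)$, which is at most $t+o(1)$. This proves the lemma.

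\end{document}
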